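\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\XT}{\boldsymbol X_{p_T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}
\title{Dimension-Free Mixing in High Dimensional\\ Log-Concave Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing conditions for high dimensional time series must hold uniformly along a triangular array. Yin (2019) stated that, for Markov chains with positive densities, a uniform bound on Pearson's $\phi^2$ gives uniform geometric $\rho$-mixing. That statement is false in general. We prove it when the joint density of consecutive observations is log-concave, or within a factor $\Lambda$ of a log-concave function. In every dimension,
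\[
\rho(n)\le\Big(1-\frac{10^{-4}}{\Lambda(1+\phi^2)^2}\Big)^n,
\]
and the dependence on both $\phi^2$ and $\Lambda$ is optimal. We also weaken the hypothesis on $\phi^2$. If $\beta(1)$ is merely bounded away from one, then $\beta(n)\le C\exp(-cn^{1/3})$ uniformly in the dimension, and the exponent $1/3$ is optimal. No smoothness, strong convexity, positivity or stationarity is assumed. The proofs rest on a dimension-free isoperimetric inequality for product sets under log-concave measures.
\end{abstract}

\section{Introduction}
Limit theory for dependent data is usually stated in terms of the $\alpha$-, $\beta$- and $\rho$-mixing coefficients; see \citet{Bradley}. These are hard to compute. For Gaussian processes, \citet{KR} reduced $\rho$ to linear correlations, but no such reduction holds in general. Pearson's mean square contingency $\phi^2$, on the other hand, is a single integral. It is natural to ask whether it controls the mixing rate.

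For one fixed stationary Markov chain with positive density, $\phi^2<\infty$ implies geometric $\rho$-mixing \citep{Beare,RPS}. The spectral gap theorems for hyperbounded operators of \citet{Miclo} and \citet{Gluck} are of a similar kind. None of these results gives a rate. Rates are available when the copula density is bounded from below \citep{Longla14,Longla15}, a condition that fails for dependent Gaussian pairs. The main theorem of \citet[Theorem 2.2]{Yin} asserts that a uniform bound on $\phi^2$ gives a uniform geometric rate as the dimension grows. Example~\ref{ex:false} below shows that this is false without a further assumption.

We show that log-concavity is enough, find the optimal rate, and determine how far the hypothesis on $\phi^2$ can then be relaxed. The closest quantitative results we know concern Gibbs samplers, since $\rho(X,Y)^2$ is the $L^2$ convergence rate of the two-block sampler for $(X,Y)$. \citet{ALZ} obtain dimension-free rates for smooth, strongly log-concave densities in terms of a condition number. \citet{GDK} replace strong log-concavity by isoperimetric assumptions, while keeping regularity assumptions. For coordinate updates on convex bodies, the bounds of \citet{LV} and \citet{KV} depend on the dimension. Our bounds involve none of these parameters. They are in the spirit of \citet{Milman}, who showed for diffusions that convexity upgrades very weak concentration to a spectral gap.

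The new ingredient is Proposition~\ref{prop:rect}. We prove it in the plane and extend it to all dimensions by applying the localization lemma of \citet{LS} in each variable separately. The passage from isoperimetry to mixing adapts known arguments of \citet{Lawler}, \citet{KLLOT} and \citet{RW}.

The rest of Section 1 fixes definitions and notation. Section 2 contains the isoperimetric inequality, the main theorem, examples showing its sharpness, and applications to VAR and VARMA models. Auxiliary lemmas are in the appendix.

\begin{definition}
For random elements $X,Y$, let
\[
\rho(X,Y)=\sup_{f,g}\Corr\{f(X),g(Y)\},\qquad
\beta(X,Y)=\sup_E|\PP_{X,Y}(E)-(\PP_X\otimes\PP_Y)(E)|,
\]
where $f(X),g(Y)$ have finite positive variance and $E$ is measurable. For a time series $\boldsymbol X$, the coefficients $\rho(\boldsymbol X,n)$ and $\beta(\boldsymbol X,n)$ are the suprema over $j\in\mathbb Z$ of these quantities for the pair $\{\boldsymbol X(t)\}_{t\le j}$, $\{\boldsymbol X(t)\}_{t\ge j+n}$. Restricting $E$ to product sets gives $\alpha(\boldsymbol X,n)\le\beta(\boldsymbol X,n)$.
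\end{definition}

\begin{definition}
A function $g\ge0$ is log-concave if $g((1-t)z+tz')\ge g(z)^{1-t}g(z')^t$ for all $z,z'$ and $0<t<1$. For $\Lambda\ge1$, a density $h$ is \emph{$\Lambda$-log-concave} if $g\le h\le\Lambda g$ for some log-concave $g$.
\end{definition}

Marginals and convolutions of log-concave functions are log-concave \citep{Prekopa}. We use this without further mention.

\subsection{Triangular Array Setting}
We follow \citet{HW} and \citet{Yin}. Row $T\in\mathbb N^+$ of the array is a time series $\XT=\{\XT(t)\}_{t\in\mathbb Z}$ in $\R^{p_T}$, observed at times $1,\dots,T$. The dimensions $p_T$ are arbitrary, and different rows need not be related. We seek bounds on the mixing coefficients that do not depend on $T$.

\subsection{Notation}
Sets and functions are Borel measurable. Integrals without a stated measure are Lebesgue integrals, and $|K|$ is the volume of $K$. The letter $M$ denotes a positive absolute constant that may change between occurrences, and $a\asymp b$ means $a/M\le b\le Ma$. For a pair $(X,Y)$ in $\R^d\times\R^{d'}$, we write $\mu$ for its law, $h$ for its density, and $p,q$ for the marginal densities. Ratios are taken to be zero where their numerators vanish.

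\section{Log-Concave Chains, VAR and VARMA Models}
We begin with the standard reduction from a Markov chain to pairs of observations.

\begin{lemma}[{\citealp[Chapter 7]{Bradley}}]\label{lem:markov}
For a Markov chain $\boldsymbol X$, stationary or not,
\[
\beta(\boldsymbol X,n)=\sup_j\beta\{\boldsymbol X(j),\boldsymbol X(j+n)\},\qquad
\rho(\boldsymbol X,n)\le\Big[\sup_j\rho\{\boldsymbol X(j-1),\boldsymbol X(j)\}\Big]^n .
\]
\end{lemma}

\begin{definition}
The \emph{dependence ratio} and Pearson's $\phi^2$ of $(X,Y)$ are
\[
r=\frac{h(X,Y)}{p(X)q(Y)},\qquad \phi^2=\int\frac{h^2}{pq}-1=\E r-1 .
\]
\end{definition}

Note that $1-\beta(X,Y)=\int\min(h,pq)=\E\min(1,1/r)$.

\begin{example}\label{ex:false}
Let $p_T=T$, let $\varphi$ be the standard normal density on $\R^{p_T}$, and put $\theta_T=1-1/T$. Consider the stationary chain whose consecutive observations have the positive density
\[
h(x,y)=\varphi(x)\varphi(y)\{1+\theta_T\operatorname{sgn}(x_1)\operatorname{sgn}(y_1)\}.
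\]
Here $\phi^2=\theta_T^2<1$, so the hypotheses of \citet[Theorem 2.2]{Yin} hold. However, $\operatorname{sgn}(x_1)$ is an eigenfunction with eigenvalue $\theta_T$. Hence $\sup_T\rho(\XT,n)=1$ for every $n$.
\end{example}

In this example almost all the mass lies on two sets $A\times B$ and $A^c\times B^c$, and the law has product form on each. The next proposition shows that a log-concave law cannot behave in this way. For a nonnegative $\psi\in L^2(\R^d\times\R^{d'})$ and a set $R$, let
\[
N_\psi(R)=\sup\Big\{\int_R\psi(x,y)u(x)v(y)\,dx\,dy:\ \|u\|_2\le1,\ \|v\|_2\le1\Big\}.
\]
This is the operator norm of the kernel $\psi\one_R$, and it is at most $\|\psi\one_R\|_2$.

\begin{proposition}\label{prop:rect}
Let $\psi\in L^2(\R^d\times\R^{d'})$ be log-concave, and let $A\subset\R^d$, $B\subset\R^{d'}$. Put
\[
R_0=A\times B,\qquad R_1=A^c\times B^c,\qquad D=(R_0\cup R_1)^c,\qquad m=\int_D\psi^2 .
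\]
\begin{itemize}
\item[(a)] $\min\{N_\psi(R_0)^2,N_\psi(R_1)^2\}\le18m$.
\item[(b)] If $\eta>0$ and $N_\psi(R_1)^2>\eta\int\psi^2$, then for every $b\ge1$,
\[
\int_{R_0}\psi^2\le\frac{146\,b}{\eta}\,m+7e^{-b}\int\psi^2 .
\]
\end{itemize}
\end{proposition}

\begin{proof}
In Steps 1 and 2 we assume that $d=d'=1$ and that $\psi\not\equiv0$ is continuous on $[0,1]^2$ and zero outside it.

\emph{Step 1: part (a) in the plane.} Let $w_1(x)=\int\psi(x,y)\,dy$ and $w_2(y)=\int\psi(x,y)\,dx$. These functions are log-concave, so
\[
H=\{(x,y):w_1(x)w_2(y)>8m\}
\]
is convex. On $H$ define
\[
a_1(x,y)=\frac1{w_2(y)}\int\psi(x',y)\one_A\Big(\frac{x+x'}2\Big)dx',\qquad
a_2(x,y)=\frac1{w_1(x)}\int\psi(x,y')\one_B\Big(\frac{y+y'}2\Big)dy'.
\]
Both are continuous, by the uniform continuity of $\psi$ on the square and the continuity of translation in $L^1$. Log-concavity gives
\[
\psi\Big(\frac{x+x'}2,\frac{y+y'}2\Big)^2\ge\psi(x',y)\psi(x,y').
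\]
Integrating over those $(x',y')$ for which the midpoint lies in $D$, we get
\[
4m\ge w_1w_2\{a_1(1-a_2)+a_2(1-a_1)\}
=w_1w_2\Big\{\tfrac12-2(a_1-\tfrac12)(a_2-\tfrac12)\Big\}.
\]
Thus $(a_1-\frac12)(a_2-\frac12)>0$ on $H$. Since $H$ is connected, either $a_1,a_2<\frac12$ throughout $H$, or $a_1,a_2>\frac12$ throughout $H$. We claim that in the first case, which includes $H=\emptyset$,
\begin{equation}\label{eq:heavy}
\int_{R_0\cap H}\psi^2\le2m\qquad\text{and}\qquad N_\psi(R_0)^2\le18m.
\end{equation}
In the second case the same then holds for $R_1$, by taking complements of $A$ and $B$. So the claim proves (a).

Put $k(y)=\int_{A^c}\psi(z,y)^2dz$. For $(x,y)\in H$, the bound $a_1<\frac12$ and log-concavity in the first variable give
\[
\tfrac12\psi(x,y)w_2(y)\le\int\psi(x,y)\psi(x',y)\one_{A^c}\Big(\frac{x+x'}2\Big)dx'\le2k(y).
\]
Therefore $\psi(x,y)^2\le4k(y)\psi(x,y)/w_2(y)$ on $H$. Integrating in $x$ and then over $y\in B$ yields $\int_{R_0\cap H}\psi^2\le4\int_{A^c\times B}\psi^2$. Exchanging the variables yields the bound $4\int_{A\times B^c}\psi^2$. The average of these two bounds is $2m$.

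By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\int\frac{\psi\,|uv|}{\sqrt{w_1w_2}}
\le\Big(\int\frac{\psi u^2}{w_1}\Big)^{1/2}\Big(\int\frac{\psi v^2}{w_2}\Big)^{1/2}\le\|u\|_2\|v\|_2 .
\end{equation}
Hence $N_\psi(H^c)\le\sqrt{8m}$, and $N_\psi(R_0)\le\sqrt{8m}+\sqrt{2m}=\sqrt{18m}$. This proves \eqref{eq:heavy}.

\emph{Step 2: part (b) in the plane.} Normalize so that $\int\psi^2=1$. The assertion is trivial if $18m\ge\eta$. Otherwise $N_\psi(R_1)^2>18m$, so we are in the first case above and $\int_{R_0}\psi^2\le2m+\int_{H^c}\psi^2$. If $m=0$, then $\psi=0$ almost everywhere on $H^c$ and we are done.

Now let $\tau=8m/\eta\in(0,4/9)$. By \eqref{eq:schur}, $\eta<\max w_1\cdot\max w_2$. So at each point of $H^c$ we have $w_i<\sqrt\tau\max w_i$ for $i=1$ or $i=2$. If $\tau\le e^{-2}$, Lemma~\ref{lem:tail} applied in both variables gives
\[
\int_{H^c}\psi^2\le18\tau\log(1/\tau).
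\]
This also holds for $e^{-2}<\tau<4/9$, where the right side exceeds one. Since $\tau\log(1/\tau)\le b\tau+e^{-b-1}$ and $\eta<1$, part (b) follows.

\emph{Step 3: arbitrary dimensions.} Suppose that (a) or (b) fails. In either case the failure consists of two strict inequalities, which persist under small $L^2$ perturbations of $\psi$, $\psi\one_{R_0}$ and $\psi\one_{R_1}$. Restrict $\psi$ to a large ball and convolve with the uniform density on a small ball. In this way we may assume that $\psi$ is continuous with compact support. We may also assume that $A$ and $B$ are finite unions of open boxes. Replace $R_1$ by its interior, which changes it by a null set. Now $R_0,R_1$ are open and $D=(R_0\cup R_1)^c$ is closed.

We have
\begin{equation}\label{eq:var}
N_\psi(R)^2=\sup_{u,v}\int\{2\psi(x,y)u(x)v(y)\one_R-u(x)^2v(y)^2\}\,dx\,dy,
\end{equation}
and it suffices to take $u,v$ nonnegative, continuous and compactly supported. If (a) fails, there are therefore such $u_i,v_i$ for which both functions
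\[
J_i=2\psi u_iv_i\one_{R_i}-u_i^2v_i^2-18\psi^2\one_D,\qquad i=0,1,
\]
have positive integral. If (b) fails, the same holds for
\[
J_0=\psi^2\big(\one_{R_0}-146b\eta^{-1}\one_D-7e^{-b}\big),\qquad
J_1=2\psi u_1v_1\one_{R_1}-u_1^2v_1^2-\eta\psi^2 .
\]
In both cases $J_0,J_1$ are bounded, compactly supported and lower semicontinuous. By Fatou's lemma, integrating out one variable preserves these properties.

Apply Proposition~\ref{prop:LS} to the functions $x\mapsto\int J_i(x,y)\,dy$. It gives an affine map $x(s)$ and a weight $\ell_1(s)$. Apply it again to the functions $y\mapsto\int_0^1J_i(x(s),y)\ell_1(s)^{d-1}ds$. It gives $y(t)$ and $\ell_2(t)$ such that
\begin{equation}\label{eq:needles}
\int_0^1\!\!\int_0^1J_i(x(s),y(t))\,\ell_1(s)^{d-1}\ell_2(t)^{d'-1}\,ds\,dt>0,\qquad i=0,1 .
\end{equation}
The function
\[
\tilde\psi(s,t)=\psi(x(s),y(t))\,\ell_1(s)^{(d-1)/2}\ell_2(t)^{(d'-1)/2}
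\]
is continuous and log-concave on $[0,1]^2$. Let $\tilde A=\{s:x(s)\in A\}$ and $\tilde B=\{t:y(t)\in B\}$. Within the square, the preimage of $R_0$ is $\tilde A\times\tilde B$, the preimage of $R_1$ is contained in $\tilde A^c\times\tilde B^c$, and the preimage of $D$ contains the other two rectangles. Use \eqref{eq:var} with the test functions $u_i(x(s))\ell_1(s)^{(d-1)/2}$ and $v_i(y(t))\ell_2(t)^{(d'-1)/2}$. Then \eqref{eq:needles} shows that the same assertion fails for $\tilde\psi,\tilde A,\tilde B$. This contradicts Step 1 or Step 2.
\end{proof}

\subsection{Main theorem}
\begin{theorem}\label{thm:main}
Let each $\XT$ be a Markov chain, not necessarily stationary. Suppose that every pair $(\XT(t-1),\XT(t))$ has a $\Lambda$-log-concave density. Then the following hold for all $T,n\in\mathbb N^+$.
\begin{itemize}
\item[(i)] If every such pair has $\phi^2\le\gamma$, then
\[
\rho(\XT,n)\le\delta^n,\qquad\beta(\XT,n)\le\tfrac12\sqrt\gamma\,\delta^{n-1},\qquad
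\text{where }\ \delta=1-\frac{10^{-4}}{\Lambda(1+\gamma)^2}.
\]
\item[(ii)] If $\gamma\ge1$ and every such pair has $\PP(r>K)\le\gamma/K$ for all $K>0$, then
\[
\rho(\XT,n)\le\Big(1-\frac{10^{-6}}{\Lambda^2\gamma^2}\Big)^n .
\]
\item[(iii)] If every such pair has $\beta\le1-\varepsilon$ with $\varepsilon>0$, then
\[
\beta(\XT,n)\le C\exp(-cn^{1/3}),
\]
where $C,c>0$ depend only on $\varepsilon$ and $\Lambda$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
The three hypotheses are successively weaker. By Markov's inequality, the first implies the second with $1+\gamma$ in place of $\gamma$. The second implies the third with $\varepsilon=1/(4\gamma)$. A bound on the mutual information $I=\E\log r$ also implies the third, because $1-\beta\ge e^{-I}/2$ \citep{BH}.

The theorem may be applied to the chains $\{\XT(j+Nt)\}_{t\in\mathbb Z}$. So if all pairs of observations at distinct times are $\Lambda$-log-concave, then $\sup_T\beta(\XT,n)\to0$ \emph{if and only if} $\sup_T\beta(\XT,N)<1$ for some $N$. Also, the mixing coefficients and the law of $r$ are invariant under bimeasurable bijections of the state. For copula models it is therefore enough that some choice of margins makes the joint density $\Lambda$-log-concave.
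\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a consecutive pair $(X,Y)$. Choose a log-concave $\psi$ with $\psi^2\le h\le\Lambda\psi^2$. Let $\Omega$ be the disjoint union of the state spaces of $X$ and $Y$. Let $(Z,Z')$ equal $(X,Y)$ or $(Y,X)$ according to an independent fair coin, and let $\nu$ be the law of $Z$ on $\Omega$. For a function $F=(f,g)$ on $\Omega$, put
\begin{equation}\label{eq:energy}
\cE(F)=\tfrac12\E\{F(Z)-F(Z')\}^2=\tfrac12\E\{f(X)-g(Y)\}^2 .
\end{equation}
If $f(X)$ and $g(Y)$ are standardized, then $\Var_\nu F=1$ and $\cE(F)=1-\Corr\{f(X),g(Y)\}$. Hence
\begin{equation}\label{eq:gap}
1-\rho(X,Y)\ge\inf\{\cE(F)/\Var_\nu F:\ F\text{ bounded},\ \Var_\nu F>0\}.
\end{equation}
For $S=A\sqcup B\subset\Omega$, in the notation of Proposition~\ref{prop:rect},
\begin{equation}\label{eq:sets}
\cE(\one_S)=\tfrac12\mu(D),\qquad\nu(S)=\mu(R_0)+\cE(\one_S),\qquad\nu(S^c)=\mu(R_1)+\cE(\one_S).
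\end{equation}

\emph{Part (i).} Let $0<\nu(S)<1$. By Proposition~\ref{prop:rect}(a), after replacing $S$ by $S^c$ if necessary, $N_\psi(R_0)^2\le18\mu(D)$. Write $s=\nu(S)$ and $\cE(\one_S)=\theta s$. Then $\mu(R_0)=(1-\theta)s$ and $\PP(X\in A)\PP(Y\in B)\le s^2$. Taking $u=\sqrt p\,\one_A$ and $v=\sqrt q\,\one_B$ as test functions gives
\begin{equation}\label{eq:hell}
\Big(\int_{R_0}\sqrt{hpq}\Big)^2\le\Lambda N_\psi(R_0)^2s^2\le36\Lambda\theta s^3 .
\end{equation}
By H\"older's inequality,
\[
(1-\theta)^3s^3=\Big(\int_{R_0}h\Big)^3\le\int\frac{h^2}{pq}\cdot\Big(\int_{R_0}\sqrt{hpq}\Big)^2\le36\Lambda(1+\gamma)\theta s^3 .
\]
Since $(1-\theta)^3\ge1-3\theta$, we get $\theta\ge1/a$ with $a=39\Lambda(1+\gamma)$. Thus
\begin{equation}\label{eq:cond}
\min\{\nu(S),\nu(S^c)\}\le a\,\cE(\one_S)\qquad\text{for all }S .
\end{equation}
Lemma~\ref{lem:cheeger}(b) and \eqref{eq:gap} give $1-\rho(X,Y)\ge1/\{8424\Lambda(1+\gamma)^2\}$. The bound on $\rho(\XT,n)$ now follows from Lemma~\ref{lem:markov}.

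Each transition therefore contracts the $\chi^2$-divergence from the marginal law by a factor $\delta^2$. The divergence between the conditional law of $\XT(j+1)$ given $\XT(j)$ and its marginal law has mean at most $\gamma$. At time $j+n$ the mean is thus at most $\gamma\delta^{2(n-1)}$. Total variation distance is at most $\frac12\sqrt{\chi^2}$, which gives the bound on $\beta$.

\emph{Part (ii).} Keep the same notation. Where $h\le Kpq$ we have $h\le\sqrt K\sqrt{hpq}$. With $K=3\gamma/s$, inequality \eqref{eq:hell} gives
\[
(1-\theta)s\le\frac\gamma K+\sqrt K\int_{R_0}\sqrt{hpq}\le\frac s3+s\sqrt{108\Lambda\gamma\theta}.
\]
This forces $\theta\ge1/(250\Lambda\gamma)$, so \eqref{eq:cond} holds with $a=250\Lambda\gamma$. Lemma~\ref{lem:cheeger}(a) with $\zeta=0$ gives $1-\rho(X,Y)\ge1/(2a^2)$, and Lemma~\ref{lem:markov} applies again.

\emph{Part (iii).} Below, $C\ge1$ and $c>0$ depend only on $\varepsilon$ and $\Lambda$ and may change between occurrences. Put $\eta=\varepsilon^2/(4\Lambda)$. Then
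\[
2\sqrt\eta\le\Lambda^{-1/2}\int\min(h,pq)\le\int\psi\sqrt{pq}\le\max_iN_\psi(R_i)+\sqrt{\mu(D)} .
\]
The last step uses that the kernel $\psi\one_{R_0\cup R_1}$ is block diagonal. If $\mu(D)<\eta$, it follows that $N_\psi(R_i)^2>\eta\ge\eta\int\psi^2$ for some $i$. Proposition~\ref{prop:rect}(b) then gives
\[
\min_i\mu(R_i)\le146\Lambda b\,\mu(D)/\eta+7\Lambda e^{-b}\qquad(b\ge1).
\]
This inequality is trivial if $\mu(D)\ge\eta$. By \eqref{eq:sets}, Lemma~\ref{lem:cheeger}(a) applies with $a=300\Lambda b/\eta$ and $\zeta=7\Lambda e^{-b}$.

Let $Pg(x)=\E\{g(Y)\mid X=x\}$, where $0\le g\le1$. Norms and variances will refer to the appropriate marginal law. The function $F=(Pg,g)$ has $\cE(F)=\frac12(\|g\|_2^2-\|Pg\|_2^2)$ and $\Var_\nu F\ge\frac12\Var g$. We obtain the weak Poincar\'e inequality
\begin{equation}\label{eq:wpi}
\Var g\le Cb^2(\|g\|_2^2-\|Pg\|_2^2)+Ce^{-b}\qquad(b\ge1).
\end{equation}

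To reach total variation, split the kernel as $P=G+Q$, where
\[
G(x,dy)=\min\{h(x,y)/p(x),\,q(y)\}\,dy .
\]
On the null set of $x$ where $p(x)\in\{0,\infty\}$, take $P(x,dy)=G(x,dy)=q(y)dy$. Let $\Delta=\|g\|_2^2-\|Qg\|_2^2$. Since $0\le Qg\le Pg$, we have $\Delta\ge\|g\|_2^2-\|Pg\|_2^2$. Since $(Qg)^2\le Q(g^2)$, we also have $\Delta\ge\int g(y)^2\min(h,pq)$. With $\bar g=\E g(Y)$, the latter gives
\[
\varepsilon\bar g^2\le\int\{2g(y)^2+2(g(y)-\bar g)^2\}\min(h,pq)\le2\Delta+2\Var g .
\]
Combining these facts with \eqref{eq:wpi},
\begin{equation}\label{eq:killed}
\|g\|_2^2\le Cb^2(\|g\|_2^2-\|Qg\|_2^2)+Ce^{-b}\qquad(b\ge1).
\end{equation}

Write $P_t=G_t+Q_t$ for the transition from time $t-1$ to time $t$, and $\pi_t$ for the law at time $t$. Both \eqref{eq:wpi} and \eqref{eq:killed} have the form
\[
v'-Ce^{-b}\le\Big(1-\frac1{Cb^2}\Big)(v-Ce^{-b}),
\]
with $(v,v')=(\Var g,\Var Pg)$ and $(\|g\|_2^2,\|Qg\|_2^2)$ respectively. Iterating $j$ times with $b=j^{1/3}$ gives
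\begin{equation}\label{eq:decay}
\Var(P_{t+1}\cdots P_{t+j}g)\le Ce^{-cj^{1/3}},\qquad
\|Q_{t+1}\cdots Q_{t+j}1\|_2^2\le Ce^{-cj^{1/3}} .
\end{equation}

Let $n\ge2$ and $j=\lfloor n/2\rfloor$. Decomposing according to the first use of $G$,
\[
P_1\cdots P_n=Q_1\cdots Q_jP_{j+1}\cdots P_n+\sum_{k=1}^jQ_1\cdots Q_{k-1}G_kP_{k+1}\cdots P_n .
\]
For each $x$, the measure $Q_1\cdots Q_{k-1}G_k(x,\cdot)$ is at most $\pi_k$. Apply the decomposition to $\one_E-\pi_n(E)$. For every set $E$ this gives
\[
|P_1\cdots P_n(x,E)-\pi_n(E)|\le Q_1\cdots Q_j1(x)+\sum_{k=1}^j\{\Var(P_{k+1}\cdots P_n\one_E)\}^{1/2}.
\]
Take the supremum over $E$ and integrate in $x$ against $\pi_0$. By \eqref{eq:decay},
\[
\beta\{\XT(0),\XT(n)\}\le C(1+j)e^{-cj^{1/3}}.
\]
The factor $1+j$ and the case $n=1$ are absorbed by changing the constants. The same argument applies from any starting time, so Lemma~\ref{lem:markov} completes the proof.
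\end{proof}

The next result shows that the rate in (i) is optimal up to an absolute constant. It also shows that the tail condition in (ii) cannot be relaxed by a logarithm, and that the exponent in (iii) cannot be increased.

\begin{proposition}\label{prop:sharp}
The following hold for any choice of the dimensions $p_T$.
\begin{itemize}
\item[(a)] For all $\gamma\ge10$ and $\Lambda\ge1$, there is a stationary reversible chain satisfying the hypotheses of Theorem~\ref{thm:main}(i) with $\rho(n)=\rho(1)^n$ and
\[
1-\rho(1)\le\frac{10^3}{\Lambda(1+\gamma)^2}.
\]
\item[(b)] There is an array of stationary reversible chains whose consecutive pairs are log-concave and satisfy $\PP(r>K)\le M\log(eK)/K$ for $K\ge1$, such that for all $n$,
\[
\sup_T\rho(\XT,n)=1,\qquad\sup_T\alpha(\XT,n)\ge\exp(-Mn^{1/3}).
\]
\end{itemize}
\end{proposition}

In (b), the tail bound implies that $\sup_T\beta(\XT,1)<1$ and that $\int h^s(pq)^{1-s}=\E r^{s-1}$ is uniformly bounded for each $1<s<2$. So neither mutual information nor any power divergence of order below two can replace $\phi^2$ in (i).

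\begin{proof}
Appending independent standard normal coordinates, independent over time, changes none of the quantities involved. We may therefore work in dimension one. Every symmetric density $h$ defines a stationary reversible chain, and $\rho(n)=\rho(1)^n$ by self-adjointness.

(a) Let $L=(1+\gamma)/11\ge1$. On $(-2L,2L)^2$ put $h(x,y)=z^{-1}e^{-|x-y|}W(x,y)$, where $z$ is the normalizing constant. Here $W=1$ if $x,y>L$ or $x,y<-L$, and $W=1/\Lambda$ otherwise. This density is $\Lambda$-log-concave. We have $zp(x)\ge(1-e^{-1})W(x,y)$ for all $x,y$, so
\[
1+\phi^2\le(1-e^{-1})^{-2}\cdot4L\le1+\gamma .
\]
Let $f(x)$ be $x/L$ truncated to $[-1,1]$. Then $f(x)=f(y)$ on the two corner squares, and
\[
\E\{f(X)-f(Y)\}^2\le\frac{16}{z\Lambda L},\qquad\Var f(X)\ge\frac{2L(1-e^{-1})}z .
\]
Hence $1-\rho(1)\le7/(\Lambda L^2)$, which proves (a).

(b) In row $T$ let $L=L_0+T$, where $L_0$ is a large absolute constant. Let $h$ be proportional to $e^{(x+y)/2}$ on the convex set
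\[
\{(x,y)\in(0,L)^2:|\log(x/y)|<1/L\}.
\]
On this set $|x-y|\le1$, and the section at $x$ has length between $x/(2L)$ and $3x/L$. Consequently, on the support,
\[
h(x,y)\asymp e^{x-L},\qquad p(x)\asymp\frac xLe^{x-L},\qquad
\frac{h(x,y)}{p(x)p(y)}\asymp w(x):=\frac{L^2}{x^2}e^{L-x}.
\]
The function $w$ decreases from $\infty$ to $1$ on $(0,L]$. Since $\PP(X<x)\le M\min(x,x^2)e^{x-L}/L$,
\[
w(x)\PP(X<x)\le\frac{ML}{\max(1,x)}\le M(1+L-x)\le M\log\{ew(x)\}.
\]
This proves the tail bound for $r$.

Let $f(x)$ be $\log(1/x)$ truncated to $[0,1]$. Then $\E\{f(X)-f(Y)\}^2\le2\PP(X<1)/L^2$, while
\[
\Var f(X)\ge\PP(X<1/e)\PP(X>1)\asymp e^{-L}/L\asymp\PP(X<1).
\]
So the lag-one autocorrelation of $f$ is at least $1-M/L^2\ge\frac12$. By the spectral theorem and Jensen's inequality, its lag-$2n$ autocorrelation is at least $(1-M/L^2)^{2n}$. Letting $L\to\infty$ gives the claim for $\rho$. Since $0\le f\le1$, integrating over level sets bounds the lag-$2n$ autocovariance by $\alpha(\XT,2n)$. Therefore
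\[
\alpha(\XT,n)\ge\alpha(\XT,2n)\ge\frac{e^{-L}}{ML}\Big(1-\frac M{L^2}\Big)^{2n}.
\]
Take $T=\lceil n^{1/3}\rceil$.
\end{proof}

\subsection{High Dimensional Time Series Models}
\citet{Yin} bounded $\phi^2$ for Gaussian models of fixed rank. We illustrate Theorem~\ref{thm:main} with models that may have full rank and discontinuous densities.

\subsubsection{VAR(1)}
\begin{theorem}\label{thm:var}
Let $\XT$ be the stationary solution of $\XT(t)=A_T\XT(t-1)+\xi_T(t)$. Assume that $A_T$ has spectral radius below one and that the $\xi_T(t)$ are i.i.d.\ with a log-concave density. Then consecutive pairs are log-concave, so Theorem~\ref{thm:main} applies with $\Lambda=1$. If the innovations are uniform on a convex body $K_T$, then
\[
\rho(\XT,n)\le(1-10^{-4}V_T^{-2})^n,\qquad V_T=\frac{|K_T+A_TK_T+A_T^2K_T+\cdots|}{|K_T|}.
\]
For $K_T=[-1,1]^{p_T}$ we have $V_T\le\exp\{\sigma/(1-\lambda)\}$ under the following assumptions.
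\begin{itemize}
\item \textbf{Assumption (A1)} $\max_i\sum_j|(A_T)_{ij}|\le\lambda<1$.
\item \textbf{Assumption (A2)} $\sum_{i,j}|(A_T)_{ij}|\le\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
The stationary law is that of $\sum_{j\ge0}A_T^j\xi_T(-j)$. It is absolutely continuous. It is log-concave because this property of measures is preserved by linear maps, convolutions and weak limits. If $p$ is its density and $k$ is the innovation density, then $h(x,y)=p(x)k(y-A_Tx)$ is log-concave. In the uniform case $k^2=k/|K_T|$, so
\[
1+\phi^2=\frac1{|K_T|}\int_{\{p>0\}}\frac{\int p(x)k(y-A_Tx)\,dx}{p(y)}\,dy=\frac{|\{p>0\}|}{|K_T|}\le V_T .
\]
For the cube, (A1) shows that every point $y$ of the infinite sum satisfies $|y_i|\le1+\sum_j|(A_T)_{ij}|/(1-\lambda)$. Multiply over $i$ and use (A2).
\end{proof}

\begin{remark}
Convex constraints destroy the linear structure but preserve log-concavity. Let $h_0$ be a log-concave pair density with marginals $p_0,q_0$ and $\phi^2\le\gamma$, for example that of a VAR(1) model. Let $h$ be $h_0$ conditioned on a convex set of probability at least $\kappa$. The mutual information of $h$ is at most
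\[
\int h\log\frac h{p_0q_0}\le\log\int\frac{h^2}{p_0q_0}\le\log\frac{1+\gamma}{\kappa^2}.
\]
By Remark~\ref{rem:main}, any Markov chain whose consecutive pairs have such densities satisfies Theorem~\ref{thm:main}(iii) with $\varepsilon=\kappa^2/\{2(1+\gamma)\}$, whatever the shape of the constraint.
\end{remark}

\subsubsection{VARMA(1,1)}
The VARMA(1,1) model of \citet{Yin} is a factor model
\[
\XT(t)=B_T\boldsymbol F_T(t)+\xi_T(t),
\]
where $\boldsymbol F_T$ is a VAR(1) process. In general $\XT$ is not a Markov chain, so we apply the main theorem to the factors.

\begin{theorem}
Suppose that the chains $\boldsymbol F_T$, of any dimensions, satisfy the hypotheses of one part of Theorem~\ref{thm:main}. Let the $\xi_T(t)$ be independent of each other and of $\boldsymbol F_T$. Then $\XT$ satisfies the conclusion of that part, for arbitrary loadings $B_T$ and arbitrary noise laws.
\end{theorem}

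\begin{proof}
The past and the future of $\XT$ are obtained from the past and the future of $\boldsymbol F_T$ by two independent randomizations. Such randomizations increase neither maximal correlation nor total variation distance. Thus $\rho(\XT,n)\le\rho(\boldsymbol F_T,n)$ and $\beta(\XT,n)\le\beta(\boldsymbol F_T,n)$.
\end{proof}

\appendix
\section{Auxiliary lemmas}

\begin{proposition}[{\citealp{LS}; \citealp[Theorem 2.1]{KLS}}]\label{prop:LS}
Let $f_0,f_1$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. Then there are affine maps $x:[0,1]\to\R^d$ and $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1f_i(x(s))\ell(s)^{d-1}ds>0$ for $i=0,1$.
\end{proposition}

\begin{lemma}\label{lem:tail}
Let $\psi\not\equiv0$ be log-concave, continuous on $[0,1]^2$ and zero outside it. Put $w(x)=\int\psi(x,y)\,dy$ and $w^*=\max w$. For $0<u\le1/e$,
\[
\int_{\{(x,y):\,w(x)<uw^*\}}\psi^2\le18u^2\log(1/u)\int\psi^2 .
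\]
\end{lemma}

\begin{proof}
We first note that a continuous log-concave function $k\not\equiv0$ on an interval $[0,s_1]$ satisfies
\begin{equation}\label{eq:one}
\int_0^{s_1}k\le e\max_s sk(s).
\end{equation}
Indeed, let $s_0>0$ be a maximizer. The concave function $\log k(s)$ lies below $\log k(s_0)-\log(s/s_0)$ and touches it at $s_0$. It therefore lies below the tangent line at $s_0$. This says that $k(s)\le k(s_0)e^{1-s/s_0}$, and integration gives \eqref{eq:one}.

Normalize so that $\max\psi=1$. Let $w(x^*)=w^*$, and write $\{w\ge uw^*\}=[x^*-L_-,x^*+L_+]$. Suppose that $x_0=x^*+L_+<1$, so that $w(x_0)=uw^*$. For $x=x_0+sL_+\le1$ with $s>0$, put $t=s/(1+s)$. Then $x_0=(1-t)x+tx^*$. Since $\psi\le1$, log-concavity gives
\[
\psi(x_0,(1-t)y+ty')\ge\psi(x,y)\psi(x^*,y').
\]
Integrating in $y'$ yields $\psi(x,y)\le u/t$. Log-concavity of $w$ gives $w(x)\le u^{1+s}w^*$. Hence
\[
k(s):=\int\psi(x_0+sL_+,y)^2dy\le\frac{w^*u^2(1+s)u^s}s\le\frac{w^*u^2}s .
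\]
By \eqref{eq:one}, the integral of $\psi^2$ over $\{x>x_0\}$ is at most $ew^*u^2L_+$. This is trivial if $x_0=1$. Treating the left side in the same way, the integral in the lemma is at most $ew^*u^2(L_++L_-)$.

If $\psi(z^*)=1$, then $\psi((z+z^*)/2)^2\ge\psi(z)$ for all $z\in\R^2$. Also $w(x^*\pm sL_\pm)\ge u^sw^*$ for $0\le s\le1$. Therefore
\[
\int\psi^2\ge\frac14\int w\ge\frac{w^*(L_++L_-)(1-u)}{4\log(1/u)} .
\]
The lemma follows because $4e/(1-e^{-1})<18$.
\end{proof}

Part (a) of the last lemma is the Cheeger argument of \citet{Lawler} with an additive error term. Part (b) adapts the improved Cheeger inequality of \citet{KLLOT}, with $\phi^2$ in place of a higher eigenvalue.

\begin{lemma}\label{lem:cheeger}
Let $(X,Y)$ be any pair with a density, and define $Z,Z',\nu,\cE$ as in \eqref{eq:energy}. Suppose that $a>0$, $\zeta\ge0$ and
\[
\min\{\nu(S),\nu(S^c)\}\le a\,\cE(\one_S)+\zeta\qquad\text{for all }S\subset\Omega .
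\]
Let $F:\Omega\to[0,1]$.
\begin{itemize}
\item[(a)] $\Var_\nu F\le2a^2\cE(F)+2\zeta$.
\item[(b)] If $\zeta=0$ and $\Phi=1+\phi^2<\infty$, then $\Var_\nu F\le216\,a\,\Phi\,\cE(F)$.
\end{itemize}
\end{lemma}

\begin{proof}
Norms are those of $L^2(\nu)$. Let $U_+,U_-$ be the positive and negative parts of $F$ minus a median. Then
\[
\Var_\nu F\le\|U_+\|^2+\|U_-\|^2,\qquad\cE(U_+)+\cE(U_-)\le\cE(F),\qquad\sup U_+^2+\sup U_-^2\le1 .
\]
It suffices to treat $U=U_\pm$ separately. We have $\nu(U>t)\le\frac12$ for $t>0$.

(a) Integrating over level sets and using the Cauchy--Schwarz inequality,
\[
\|U\|^2=\int_0^{\sup U}2t\,\nu(U>t)\,dt\le\frac a2\E|U(Z)^2-U(Z')^2|+\zeta\sup U^2
\le a\sqrt{2\cE(U)}\,\|U\|+\zeta\sup U^2 .
\]
Thus $\|U\|^2\le2a^2\cE(U)+2\zeta\sup U^2$.

(b) For an interval $I$, let $U_I$ be $U$ truncated to $I$. If intervals $I_j$ have disjoint interiors, then $\sum_j\cE(U_{I_j})\le\cE(U)$. Fix $t>0$ and put $J=\nu(U>2t)/a$, so that $\cE(\one_{\{U>z\}})\ge J$ for $z\in[t,2t]$. Divide $[t,2t]$ into $N=\lceil2\Phi\rceil$ intervals $I_j$ of length $l=t/N$.

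Let $\omega_j(z)=\operatorname{dist}(z,\R\setminus I_j)$, $W_j=\omega_j(U)$ and $e_j=\cE(U_{I_j})$. Put
\[
\lambda_j=\E\{W_j(Z)W_j(Z')\}/\|W_j\|^2\in[0,1],
\]
with $\lambda_j=0$ if $\|W_j\|=0$. The sets $\{W_j>0\}=A_j\sqcup B_j$ are disjoint, and the Cauchy--Schwarz inequality gives $\lambda_j^2\le\int_{A_j\times B_j}h^2/(pq)$. Also $W_j$ is a $1$-Lipschitz function of $U_{I_j}$. Hence
\begin{equation}\label{eq:tents}
\sum_j\lambda_j^2\le\Phi,\qquad(1-\lambda_j)\|W_j\|^2=\cE(W_j)\le e_j .
\end{equation}

Any nonnegative $1$-Lipschitz function $\omega$ satisfies
\[
\Big|\int_z^{z'}\omega\Big|\le|z-z'|\,\frac{\omega(z)+\omega(z')}2+\frac{(z-z')^2}4 .
\]
Apply this to $\omega_j$ with $z=U_{I_j}(Z)$ and $z'=U_{I_j}(Z')$, and take half the expectation. This gives
\[
\frac{Jl^2}4\le\int\omega_j(z)\,\cE(\one_{\{U>z\}})\,dz\le\sqrt{e_j/2}\,\|W_j\|+\frac{e_j}4 .
\]
With $s=\sqrt{1-\lambda_j}$, the second part of \eqref{eq:tents} now yields
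\[
e_j\ge Jl^2\frac s{s+2\sqrt2}\ge\frac{Jl^2}4\,s^2(2-s^2)=\frac{Jl^2}4(1-\lambda_j^2).
\]
The middle inequality follows from $4-s(2-s^2)(s+2\sqrt2)=(s^2+\sqrt2s-2)^2$. Sum over $j$ and use $2\Phi\le N\le3\Phi$ to obtain
\[
\cE(U_{[t,2t]})\ge\frac{Jt^2(N-\Phi)}{4N^2}\ge\frac{t^2\nu(U>2t)}{18a\Phi}.
\]
Finally, summing over $t=2^i$ with $i\in\mathbb Z$,
\[
\|U\|^2\le12\sum_i4^i\,\nu(U>2^{i+1})\le216\,a\,\Phi\,\cE(U).\qedhere
\]
\end{proof}

\end{document}
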